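# SVD Orthogonalization Beyond Small Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A noisy rotation matrix can be returned to the rotation group by the SVD or by Gram-Schmidt. Levinson et al. showed that, for $3\times3$ matrices and vanishing Gaussian noise, the SVD has half the mean squared error of Gram-Schmidt. We compare the SVD with all estimators at all noise levels. In three dimensions we determine exactly the continuous noise densities under which it is optimal for the usual rotation losses. They include every nonincreasing function of a unitarily invariant norm. For Gaussian noise of any level $\sigma$, we give the distribution of the angular error in closed form, up to an explicit remainder of size about $e^{-1/\sigma^2}$. In every dimension, under radially nonincreasing noise, we show that the SVD is optimal for every loss that is monotone in the error angles.

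## 1 Introduction

A network that predicts a rotation usually outputs a matrix that is only approximately orthogonal. Can any way of correcting it be more accurate than the SVD, and does the answer depend on the noise?

Levinson et al. [1] studied $M=R_0+\sigma N$, with $R_0\in SO(3)$ and $N$ standard Gaussian. Their main result is that the mean squared Frobenius error is $3\sigma^2+O(\sigma^3)$ for the SVD and $6\sigma^2+O(\sigma^3)$ for Gram-Schmidt. This concerns one competitor, one loss and one noise law, as $\sigma\to0$. Our contributions are the following.

- **A characterization of the noise.** In three dimensions, we give a necessary and sufficient condition on the noise density for the SVD to be optimal among all estimators at every noise level. The losses covered include squared Frobenius error, geodesic error, and accuracy at each threshold up to $70.5^\circ$ (Proposition 1).
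- **The distribution of the optimal error.** For Gaussian noise, we replace the first-order mean by a nonasymptotic formula for the whole distribution. We also show that Gram-Schmidt loses slightly more than a factor of two at small noise (Proposition 2 and Corollary 1).
- **All dimensions.** Under radially nonincreasing noise, the error angles of the SVD are jointly stochastically smaller than those of any equivariant estimator (Proposition 3 and Corollary 2).

## 2 Related Work

Gram-Schmidt was proposed as a network layer in [2] and compared with the SVD in [1]. Choy [3] recently analyzed the Jacobians of both maps and compared the SVD with the unprojected matrix. The error estimates there are again of first order.

The closest exact results concern squared error in three dimensions. Kim [4] gave conditions for least squares to be Bayes in spherical regression. Grenander, Miller and Srivastava [5] described the Bayes estimator as the projection of the posterior mean. Lee [6, Theorem II.3] proved that the mode of a matrix Fisher distribution on $SO(3)$ minimizes the mean squared Frobenius error. Optimality for $n=3$, Gaussian noise and that loss is therefore known. For squared geodesic loss, Butler and Levit [7] expand the Bayes estimator and its risk on embedded manifolds, the risk through order $\sigma^4$.

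Several classical ideas enter our arguments. Fan and Hoffman [8] showed that the polar factor is the nearest orthogonal matrix in every unitarily invariant norm. This controls the distance to the observation, whereas we need the distance to the unknown rotation. Characterizing a distribution by its maximum likelihood estimator goes back to Gauss; see [9] for spheres. Approximating the density of an estimator by counting critical points follows Pázman [10] and Skovgaard [11]. We evaluate this count and bound its error on both sides. The inequality behind Proposition 3 is an analogue of Anderson's theorem [12], and simultaneous comparison under all monotone losses is the universal domination of Hwang [13].

## 3 Analysis

Write $\langle A,B\rangle=\operatorname{tr}(A^TB)$, and let $dR$ be the Haar probability measure on $SO(n)$. Every square matrix has a signed SVD
$$Z=U\operatorname{diag}(s_1,\dots,s_n)V^T,\qquad U,V\in SO(n),\quad s_1\ge\dots\ge s_{n-1}\ge|s_n|.$$
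The rotation $\mathtt{SVDO}^+(Z)=UV^T$ maximizes $\langle Z,\cdot\rangle$ on $SO(n)$, uniquely if $s_{n-1}+s_n>0$. The map $\mathtt{GS}^+$ applies Gram-Schmidt to the first $n-1$ columns and completes them to a rotation.

A rotation $R$ turns $m=\lfloor n/2\rfloor$ orthogonal planes by angles $\pi\ge\theta_1\ge\dots\ge\theta_m\ge0$. Call this vector $\Theta(R)$. For $n=3$ it is the usual rotation angle $\theta$. An *estimator* $T$ is a Borel map from observations to $SO(n)$. Its *risk* at $R_0$, for a Borel loss $\ell\ge0$, is $\mathbb E\,\ell(\Theta(T^TR_0))$. We call $T$ *optimal* if it minimizes the $dR_0$-average of the risk among all estimators.

Whenever we prove optimality, the noise law is invariant under left multiplication by rotations. An *equivariant* estimator, one with $T(UM)=UT(M)$ for $U\in SO(n)$, then has constant risk. Both $\mathtt{SVDO}^+$ and $\mathtt{GS}^+$ are equivariant. So optimality of $\mathtt{SVDO}^+$ implies that it is exactly minimax, and that at each $R_0$ its risk is at most that of every equivariant estimator.

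### 3.1 The noise laws for which $\mathtt{SVDO}^+$ is optimal

For a $3\times3$ matrix $Z$, put
$$\kappa(Z)=(s_1+s_2+s_3,\ \ 2s_1,\ \ s_1+s_2-s_3).$$
Call a density $p$ *spectrally decreasing* if $p(Z')\ge p(Z)$ whenever $\kappa(Z')\le\kappa(Z)$ coordinatewise. Every density that is a nonincreasing function of a unitarily invariant norm qualifies (Appendix A.1). Examples are the Gaussian, the density proportional to $e^{-\|Z\|_*}$ for the nuclear norm, and the uniform density on an operator norm ball.

Call a loss *standard* if it has one of two forms:

1. $\ell(\theta)=\mathbf 1\{\theta>r\}$ with $0<r\le\arccos(1/3)\approx70.5^\circ$;
2. $\ell(\theta)=g(\cos\frac\theta2)$ with $g$ continuous, concave and nonincreasing on $[0,1]$.

The second form includes the squared Frobenius error $8\sin^2\frac\theta2$, its square root, the geodesic error $\theta$, and their truncations.

**Proposition 1.** *Let $M=R_0+\sigma N$, where $R_0\in SO(3)$ and $N$ has a continuous density $p$ on $\mathbb R^{3\times3}$. The following are equivalent.*

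*(a) $p$ is spectrally decreasing.*

*(b) $\mathtt{SVDO}^+$ is optimal for every $\sigma>0$ and every standard loss.*

*(c) $\mathtt{SVDO}^+(M)$ maximizes the likelihood for every $\sigma>0$ and every $M$ with $s_2+s_3>0$.*

*The implication from (a) to (b) does not need continuity.*

No symmetry of $p$ and no moments are assumed. Some restriction on the loss is necessary: Appendix A.4 gives a spectrally decreasing density for which optimality fails at a threshold near $180^\circ$.

*Proof (sketch; see Appendix A).* In quaternion coordinates, the residual $M-R$ becomes a rank-one perturbation of a symmetric $4\times4$ matrix. Interlacing makes the likelihood monotone along three families of circles, and rearranging on these circles proves (b). Small thresholds give (c). Letting $\sigma\to0$ in (c) shows that certain orthogonal projections cannot decrease $p$, and iterating them gives (a).

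### 3.2 Error analysis at every noise level

Define
$$\tau_\sigma(r)=\operatorname{erfc}\Big(\frac{\sin r}{\sigma}\Big)+\frac{\sin r\,(1+\cos r)}{\sigma\sqrt\pi}\,e^{-\sin^2r/\sigma^2},\qquad 
\varepsilon_\sigma=\tau_\sigma(\tfrac\pi2)\le\frac{\sigma+\sigma^{-1}}{\sqrt\pi}\,e^{-1/\sigma^2}.$$

**Proposition 2.** *Let $M=R_0+\sigma N$ with $N$ a standard Gaussian $3\times3$ matrix, and let $\vartheta$ be the angle between $\mathtt{SVDO}^+(M)$ and $R_0$. For every $\sigma>0$ and $0\le r\le\pi/2$,*
$$\tau_\sigma(r)-\varepsilon_\sigma\ \le\ \mathbb P(\vartheta>r)\ \le\ \tau_\sigma(r).$$
*In particular, $\mathbb P(\vartheta>r)\le\varepsilon_\sigma$ for $r\ge\pi/2$.*

At $\sigma=0.3$, for example, this determines the distribution function to within $4\cdot10^{-5}$.

**Corollary 1.** *Let $I_0,I_1$ be the modified Bessel functions and $z=1/(2\sigma^2)$. In the setting of Proposition 2, the minimax mean squared Frobenius error is attained by $\mathtt{SVDO}^+$. For every $\sigma>0$ it lies within $(4+2\sigma^2)\varepsilon_\sigma$ of*
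$$4+\sigma^2-\frac{\sqrt\pi}{\sigma}\,e^{-z}\big(I_0(z)+3I_1(z)\big).\tag{1}$$
*Moreover, with errors $O(\sigma^6)$,*
$$\begin{aligned}
\mathbb E\|\mathtt{SVDO}^+(M)-R_0\|_F^2&=3\sigma^2+\tfrac98\sigma^4,&\qquad \mathbb E\|\mathtt{GS}^+(M)-R_0\|_F^2&=6\sigma^2+3\sigma^4,\\
\mathbb E\|\mathtt{SVDO}^+(M)-M\|_F^2&=6\sigma^2-\tfrac38\sigma^4,&\qquad \mathbb E\|\mathtt{GS}^+(M)-M\|_F^2&=9\sigma^2+\sigma^4.
\end{aligned}$$

The leading terms are Corollary 1 of [1]. The ratio of the two estimation errors is $2+\sigma^2/4+O(\sigma^4)$.

*Proof (sketch; see Appendix B).* The function $\langle M,\cdot\rangle$ has four critical points on $SO(3)$. Counted with alternating signs, the expected number within angle $r$ of $R_0$ is exactly $1-\tau_\sigma(r)$. The four terms of this sum decrease, and the second is at most $\varepsilon_\sigma$.

### 3.3 Higher dimensions

Call a loss *monotone* if it is nondecreasing for the coordinatewise order on angle vectors. Any nondecreasing function of the geodesic distance, or of a unitarily invariant norm of $T-R_0$, is monotone. We allow a known design matrix $X$, which also covers point cloud alignment.

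**Proposition 3.** *Let $n\ge2$ and $Y=R_0X+N$, where $X\in\mathbb R^{n\times d}$ has rank at least $n-1$ and $N$ has density $f(\|N\|_F^2)$ with $f$ nonincreasing.*

1. *The estimator $\mathtt{SVDO}^+(YX^T)$ is optimal for every monotone loss.*
2. *Suppose $f$ is $C^1$ with $f'<0$ on $(0,\infty)$, and the loss is monotone, bounded and not almost everywhere constant. Then every optimal or minimax estimator equals $\mathtt{SVDO}^+(YX^T)$ almost everywhere.*

**Corollary 2.** *In this setting, let $X=I$ and let $T$ be equivariant. The errors of $\mathtt{SVDO}^+$ and $T$ can be coupled so that each angle of the first is at most the corresponding angle of the second. Under the hypotheses of part 2, the risk of $\mathtt{GS}^+$ is strictly larger than that of $\mathtt{SVDO}^+$.*

*Proof (sketch; see Appendix C).* Reversing a rotation in one invariant plane preserves its angles and Haar measure. Pairing rotations in this way shows that the posterior loss cannot increase along the gradient of $\langle YX^T,\cdot\rangle$. The same fact lets us escape every critical point other than the maximum.

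### 3.4 Summary

For Gaussian noise in three dimensions, Propositions 2 and 3 together determine the best possible accuracy. For $r\le\pi/2$, the SVD misses by more than $r$ with probability at most $\tau_\sigma(r)$. Every estimator does so, in the worst case over $R_0$, with probability at least $\tau_\sigma(r)-\varepsilon_\sigma$. Proposition 1 says how far the noise can depart from the Gaussian while the SVD remains optimal for the standard losses.

## 4 Conclusion

The advantage found in [1] extends to all competitors, all noise levels and a large class of noise laws. The characterization of that class is proved only for $n=3$; for $n\ge4$ we have only a sufficient condition. All results concern additive noise whose law does not depend on $R_0$. We ran no experiments and make no claim about training dynamics.

## A Complete proof of Proposition 1

### A.1 Quaternion coordinates

Let $R(q)$ be the rotation of a unit quaternion $q\in S^3$. Its entries are quadratic forms in $q$, and the angle $\theta$ between $R(x)$ and $R(q)$ satisfies $\cos\frac\theta2=|\langle x,q\rangle|$. As in [14], define a symmetric matrix $K(Z)$ by
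$$q^TK(Z)q=\langle Z,R(q)\rangle.$$
Multiplying $Z$ by rotations on either side conjugates $K(Z)$ orthogonally. Evaluating on diagonal $Z$ shows that the eigenvalues of $K(Z)$, in decreasing order, are
$$\lambda_0=s_1+s_2+s_3,\quad\lambda_1=s_1-s_2-s_3,\quad\lambda_2=-s_1+s_2-s_3,\quad\lambda_3=-s_1-s_2+s_3.\tag{2}$$
Thus $K$ is a linear isomorphism onto the traceless symmetric $4\times4$ matrices. A top unit eigenvector $v$ of $K(M)$ gives $\mathtt{SVDO}^+(M)=R(v)$. Also $K(R(q))=4qq^T-I$, because $\langle R(x),R(q)\rangle=1+2\cos\theta=4\langle x,q\rangle^2-1$.

The entries of $\kappa(Z)$ are the partial sums of (2). Hence $p$ is spectrally decreasing exactly when it is a Schur-concave function of the spectrum of $K(Z)$. A unitarily invariant norm of $Z$ depends only on this spectrum. Restricted to diagonal $K(Z)$, it is symmetric and convex, hence Schur-convex. This justifies the examples of Section 3.1.

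**Lemma 1.** *Let $B=\operatorname{diag}(b_0,\dots,b_3)$ with $b_0>\dots>b_3$. The eigenvalues $\mu_0\ge\dots\ge\mu_3$ of $B-4qq^T$ depend only on the weights $w_i=q_i^2$. Transferring weight from any $w_j$ to $w_0$ does not increase any partial sum $\mu_0+\dots+\mu_k$.*

*Proof.* The characteristic polynomial is
$$D(z)=\prod_i(z-b_i)+4\sum_iw_i\prod_{l\ne i}(z-b_l).\tag{3}$$
By continuity we may assume that all weights are positive. The signs of $D(b_i)$ then give $b_0>\mu_0>b_1>\mu_1>b_2>\mu_2>b_3>\mu_3$. Differentiating $D(\mu_i)=0$ along the transfer gives
$$\dot\mu_i=-\frac{4(b_0-b_j)}{\mu_i-b_j}\cdot\frac{\prod_{l\ge1}(\mu_i-b_l)}{D'(\mu_i)}.$$
The numerator and denominator of the last fraction both have sign $(-1)^i$. So $\dot\mu_i<0$ for $i<j$ and $\dot\mu_i>0$ for $i\ge j$. Since $\sum_i\dot\mu_i=0$, every partial sum has nonpositive derivative. ∎

### A.2 Sufficiency

Assume (a). Since $\kappa\ge0$, the density is bounded by $p(0)$. For almost every $M$, the eigenvalues of $K(M)$ are distinct. Fix such an $M$, and use its ordered eigenbasis $e_0,\dots,e_3$ as coordinates. Put
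$$\psi(q)=p\big((M-R(q))/\sigma\big),\qquad\Lambda(u)=\ell(2\arccos|u|),\qquad L_M(x)=\int_{S^3}\Lambda(\langle x,q\rangle)\,\psi(q)\,dq.$$
By Fubini's theorem, the average risk of an estimator $M\mapsto R(x(M))$ is a constant times $\int L_M(x(M))\,dM$. It therefore suffices to prove $L_M(e_0)\le L_M(x)$ for all $x\in S^3$.

Fix $j\in\{1,2,3\}$. Let $\tilde x$ be obtained by replacing $(x_0,x_j)$ with $(\sqrt{x_0^2+x_j^2},0)$, and let $x'$ denote the other two coordinates. We claim that
$$L_M(\tilde x)\le L_M(x)\tag{4}$$
always for losses of the second form, and for the first form provided $|x'|\le t:=\cos(r/2)$.

Condition on $q'$ and write $(q_0,q_j)=\rho(\cos\alpha,\sin\alpha)$, where $\alpha$ is uniform. Since $K(M-R(q))=K(M)+I-4qq^T$, Lemma 1 shows that $\psi$ is a nondecreasing function of $\cos^2\alpha$. Also
$$\langle x,q\rangle=y+a\cos(\alpha-\beta),\qquad y=\langle x',q'\rangle,\quad a=\rho\sqrt{x_0^2+x_j^2},$$
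and passing to $\tilde x$ only sets $\beta=0$. Averaging over $\alpha$ and $\alpha+\pi$ replaces the loss by
$$\bar\Lambda(u)=\tfrac12\big[\Lambda(y+u)+\Lambda(y-u)\big],\qquad u=a|\cos(\alpha-\beta)|.$$

This function is nonincreasing on $[0,a]$. For the second form, $\Lambda$ is concave on $[-1,1]$, so $\bar\Lambda$ is even and concave. For the first form, $|y|<t$ almost surely, so $\Lambda(y\pm u)=\mathbf 1\{u<t\mp y\}$.

On the circle $\mathbb R/\pi\mathbb Z$, the superlevel sets of $\psi$ are thus arcs centered at $0$, and the sublevel sets of $\bar\Lambda$ are arcs centered at $\beta$. Two arcs overlap most when they are concentric. Integrating over the levels, and then over $q'$, proves (4).

Apply (4) to the three indices $j$ in decreasing order of $|x_j|$. At the three steps, $|x'|^2$ is at most $2/3$, $1/3$ and $0$. Since $t^2=(1+\cos r)/2\ge2/3$, each step is allowed. The final point is $e_0$, which proves (b).

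### A.3 Necessity

*(b) implies (c).* Fix $\sigma$, a threshold $r$, and $x\in S^3$. For almost every $M$, the value of $L_M$ at the top eigenvector is at most $L_M(x)$. Otherwise, switching to $R(x)$ on the offending set would lower the average risk.

Use a sequence $r\to0$ and a countable dense set of $x$. For almost every $M$, the mean likelihood on the ball of radius $r$ about $\mathtt{SVDO}^+(M)$ is then at least that on the ball about $R(x)$. Continuity of $p$ gives (c) for almost every $M$. Continuity of $\mathtt{SVDO}^+$ on the open set $\{s_2+s_3>0\}$ gives it throughout that set.

*(c) implies (a).* Put $\tilde p=p\circ K^{-1}$. Let $A$ be traceless and symmetric, let $v$ be any unit eigenvector of $A$, and let $y\perp v$. Define $M$ by $K(M)=4vv^T-I+\sigma A$. For small $\sigma$, its top eigenvalue is simple with eigenvector $v$. So (c) gives
$$\tilde p(A)\ge\tilde p\big(A+\tfrac4\sigma(vv^T-qq^T)\big)\qquad(q\in S^3).$$
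Take $q$ proportional to $v-\sigma y/4$ and let $\sigma\to0$:
$$\tilde p(A)\ge\tilde p(A+vy^T+yv^T).\tag{5}$$

Now work in any orthonormal eigenbasis of $A$, and fix two indices $i,j$. For $\xi\in\mathbb R^2$, let $A(\xi)$ be $A$ with its $(i,j)$ block replaced by
$$\begin{pmatrix}a+\xi_1&\xi_2\\ \xi_2&a-\xi_1\end{pmatrix},\qquad a=\tfrac12(A_{ii}+A_{jj}).$$
The vector $v=(\cos\alpha,\sin\alpha)$ in this plane is an eigenvector of $A(\xi)$ when $\xi$ is parallel to $(\cos2\alpha,\sin2\alpha)$. Adding $vy^T+yv^T$, with $y\perp v$ in the plane, adds an arbitrary perpendicular vector to $\xi$. So by (5), projecting $\xi$ orthogonally onto any line through the origin does not decrease $\tilde p(A(\xi))$.

One projection can reduce $|\xi|$ to any smaller length. A sequence of $k$ projections can turn $\xi$ by any angle $\omega$ while multiplying its length by $\cos^k(\omega/k)$, which tends to $1$. By continuity,
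$$\tilde p(A(\xi'))\ge\tilde p(A(\xi))\quad\text{whenever }|\xi'|\le|\xi|.\tag{6}$$

The case of equal lengths gives $\tilde p(UGDG^TU^T)=\tilde p(UDU^T)$ for traceless diagonal $D$, all $U\in SO(4)$, and every rotation $G$ of a coordinate plane. Such $G$ generate $SO(4)$, so $\tilde p$ depends only on the spectrum.

By (6), moving two eigenvalues toward each other with their sum fixed does not decrease $\tilde p$. Any vector majorized by another is reached from it by finitely many such moves and permutations [15, Lemma 2.B.1]. Hence $\tilde p$ is Schur-concave, which is (a). ∎

### A.4 Thresholds near $180^\circ$

Consider
$$\chi(q)=\mathbf 1\{q_2^2/(1-q_3^2)\ge\tfrac14\}\,\mathbf 1\{|q_3|\ge\tfrac34\}.$$
A coordinate of a uniform point on $S^2$ is uniform on $[-1,1]$ and independent of the longitude about that axis. So the mean of $\chi$ on the great sphere $e_0^\perp$ is $\frac23\cdot\frac14=\frac16$.

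Let $v=(0,0,\sqrt7,6)/\sqrt{43}$, and let $x$ be a unit vector orthogonal to $e_0,e_1,v$. On $x^\perp$ we have $\chi=1$ whenever $|\langle q,v\rangle|\ge\sqrt{43}/8$. The mean there is at least $1-\sqrt{43}/8>0.18$.

Replace the two step functions in $\chi$ by close continuous nondecreasing approximations with values in $[0,1]$. For small $t>0$ we then have
$$\int_{|\langle x,q\rangle|<t}\chi\,dq>\int_{|q_0|<t}\chi\,dq.\tag{7}$$

Take $\sigma=1$, and choose $M$ so that $K(M)$ equals $B=\operatorname{diag}(0,0,-\delta,-1)$ up to a multiple of $I$. For positive weights, (3) shows that $B-4qq^T$ has $\mu_0=0$ and, as $\delta\downarrow0$,
$$1+\mu_1/\delta\to\frac{q_2^2}{1-q_3^2},\qquad-\mu_3\to\tfrac12\Big(5+\sqrt{9+16q_3^2}\Big).$$
Up to additive constants, $\kappa_2=\mu_0+\mu_1$ and $\kappa_3=-\mu_3$ at $M-R(q)$. So for small $\delta$, (7) holds with $\chi$ replaced by $g_2(\kappa_2)g_3(\kappa_3)$, for suitable continuous nondecreasing $g_2,g_3$ with values in $[0,1]$.

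Let $p$ be proportional to $(1-g_2(\kappa_2)g_3(\kappa_3))\,\zeta(\|Z\|_F)$, where $\zeta$ is a continuous nonincreasing cutoff equal to $1$ on a large interval. This density is spectrally decreasing. For the threshold $r=2\arccos t$, (7) says that $L_M(x)<L_M(e_0)$. The inequality persists near $(M,e_0)$. The matrices near $M$ with a simple top eigenvector near $e_0$ form a nonempty open set, on which $R(x)$ improves on $\mathtt{SVDO}^+$.

## B Complete proofs of Proposition 2 and Corollary 1

### B.1 The distribution of the angle

Almost surely, $K(M)$ has distinct eigenvalues. Its ordered eigenvectors give the four critical points $Q_0,\dots,Q_3$ of $\langle M,\cdot\rangle$ on $SO(3)$. These are exactly the rotations $Q$ for which $Q^TM$ is symmetric, and $Q_0=\mathtt{SVDO}^+(M)$. Let $F_i(r)$ be the probability that $Q_i$ is within angle $r$ of $R_0$. By equivariance, $F_i$ does not depend on $R_0$.

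*Step 1: the alternating sum.* Take $R_0=I$. Consider the map $(Q,S)\mapsto QS$ from $SO(3)\times\mathrm{Sym}_3$ to $\mathbb R^{3\times3}$, with Frobenius metrics. Its differential sends $(QW,\dot S)$ to $Q(WS+\dot S)$. Its signed Jacobian is therefore the determinant of $W\mapsto\frac12(WS+SW)$ on antisymmetric matrices:
$$j(S)=\tfrac18\det\big(\operatorname{tr}(S)I-S\big).$$
At the preimage $(Q_i,Q_i^TM)$ of $M$, (2) shows that $\operatorname{tr}(S)I-S$ has eigenvalues $(\lambda_i-\lambda_l)/2$ for $l\ne i$. So $j$ has sign $(-1)^i$ there.

If $Q$ has angle $\theta$, then
$$\|QS-I\|_F^2=\|S-\tfrac12(Q+Q^T)\|_F^2+2\sin^2\theta.$$
Put $c=\cos\theta$. The matrix $\frac12(Q+Q^T)$ has eigenvalues $1,c,c$, and the radial volume element of $SO(3)$ is $2^{3/2}\,8\pi(1-c)\,d\theta$. With $G=\frac12(N+N^T)$, the change of variables formula gives
$$\sum_i(-1)^iF_i(r)=\int_0^r\frac{2^{3/2}\,8\pi(1-c)}{(2\pi\sigma^2)^{3/2}}\,e^{-\sin^2\theta/\sigma^2}\ \mathbb E\,j\big(\operatorname{diag}(1,c,c)+\sigma G\big)\,d\theta.$$

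In this expectation, $\operatorname{tr}(S)I-S$ is Gaussian with mean $\operatorname{diag}(2c,1+c,1+c)$. Distinct diagonal entries have covariance $\sigma^2$, and off-diagonal entries have variance $\sigma^2/2$. Its expected determinant is the determinant of the mean plus $\sigma^2/2$ times the trace of the mean. The integrand is thus
$$\frac{(1-c)\big[2c(1+c)^2+\sigma^2(1+2c)\big]}{\sigma^3\sqrt\pi}\,e^{-\sin^2\theta/\sigma^2}=-\tau_\sigma'(\theta).$$
Since $\tau_\sigma(0)=1$, we obtain the exact identity
$$\mathbb P(\vartheta>r)=\tau_\sigma(r)-\big(F_1(r)-F_2(r)+F_3(r)\big).\tag{8}$$

*Step 2: the remainder.* Now take $R_0=R(q)$ uniformly distributed. Given $M$, in the eigenbasis of $K(M)$, the density of $q$ is proportional to $\exp(\sum_i\lambda_iq_i^2/\sigma^2)$. With $t=\cos(r/2)$, we have $F_i(r)=\mathbb P(|q_i|\ge t)$.

Swapping $q_i$ and $q_{i+1}$ maps $\{|q_{i+1}|\ge t>|q_i|\}$ onto $\{|q_i|\ge t>|q_{i+1}|\}$ and increases the density. Hence $F_0\ge F_1\ge F_2\ge F_3$, and
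$$0\le F_1-F_2+F_3\le F_1.$$
The left inequality and (8) give the upper bound of the proposition.

If $r\le\pi/2$, then $|q_1|\ge t$ forces $q_0^2<1/2$ almost surely. So $F_1(r)\le\mathbb P(\vartheta>\pi/2)\le\varepsilon_\sigma$, which gives the lower bound. ∎

### B.2 Mean squared errors

*SVD.* Minimaxity follows from Proposition 1. The risk is
$$\mathbb E[4(1-\cos\vartheta)]=4\int_0^\pi\sin r\ \mathbb P(\vartheta>r)\,dr.$$
By Proposition 2 and an integration by parts, it lies within $4\varepsilon_\sigma$ of
$$4\int_0^{\pi/2}\sin r\ \tau_\sigma(r)\,dr=4+\frac4{\sigma\sqrt\pi}\int_0^{\pi/2}\big(\sin^2r-2\cos^2r+\sin^2r\cos r\big)e^{-\sin^2r/\sigma^2}\,dr.$$
The integrals of $\cos^2r$ and $\sin^2r$ against the exponential are $\frac\pi4e^{-z}(I_0+I_1)$ and $\frac\pi4e^{-z}(I_0-I_1)$. The last term contributes
$$\sigma^2-\sigma^2\operatorname{erfc}(1/\sigma)-\frac{2\sigma}{\sqrt\pi}e^{-1/\sigma^2},$$
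which is within $2\sigma^2\varepsilon_\sigma$ of $\sigma^2$. This proves the estimate for (1).

The standard large-argument expansions, with errors $O(\sigma^6)$, are
$$\tfrac{\sqrt\pi}\sigma e^{-z}I_0=1+\tfrac14\sigma^2+\tfrac9{32}\sigma^4,\qquad\tfrac{\sqrt\pi}\sigma e^{-z}I_1=1-\tfrac34\sigma^2-\tfrac{15}{32}\sigma^4.$$
They give the risk $3\sigma^2+\frac98\sigma^4+O(\sigma^6)$.

From now on take $R_0=I$. Every estimator satisfies
$$\mathbb E\|T-I\|_F^2=6-2\,\mathbb E\operatorname{tr}T,\qquad\mathbb E\|T-M\|_F^2=6+9\sigma^2-2\,\mathbb E\langle T,M\rangle.\tag{9}$$
Let $H(t)=\mathbb E\max_R\langle tI+N,R\rangle$. The maximizer is almost surely unique, so
$$H'(t)=\mathbb E\operatorname{tr}\mathtt{SVDO}^+(I+N/t)=3-\tfrac32t^{-2}-\tfrac9{16}t^{-4}+O(t^{-6}).$$
Dominated convergence gives $H(t)-3t\to\mathbb E\operatorname{tr}N=0$. Integrating,
$$\mathbb E\langle\mathtt{SVDO}^+(M),M\rangle=\sigma H(1/\sigma)=3+\tfrac32\sigma^2+\tfrac3{16}\sigma^4+O(\sigma^6).$$
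Now (9) gives the distance to $M$.

*Gram-Schmidt.* Expansions below have error $O(\sigma^6)$ unless stated otherwise. The functions involved are smooth near the mean, and leaving a fixed neighborhood of it has exponentially small probability. So Taylor's theorem gives $\mathbb EF(x+\sigma g)=F+\frac{\sigma^2}2\Delta F+\frac{\sigma^4}8\Delta^2F$ for standard Gaussian $g$.

Let $m_i$ be the columns of $M$, let $Q=\mathtt{GS}^+(M)$, and put $u=m_1/|m_1|$. In $\mathbb R^3$ we have $\Delta|x|=2/|x|$ and $\Delta^2|x|=0$ away from the origin. Hence $\mathbb E|m_1|=1+\sigma^2$ and $\mathbb Eu_1=1-\sigma^2$. For $m_1=(1+\xi_1,\xi_2,\xi_3)$, through degree four,
$$u_2^2=\xi_2^2(1-2\xi_1+3\xi_1^2-\xi_2^2-\xi_3^2),\qquad u_1u_2^2=u_2^2-\tfrac12\xi_2^2(\xi_2^2+\xi_3^2).$$
Thus $\mathbb Eu_2^2=\sigma^2-\sigma^4$, $\mathbb Eu_1u_2^2=\sigma^2-3\sigma^4$ and $\mathbb Eu_2^4=3\sigma^4$.

Put $\rho=\sqrt{1-u_2^2}$ and discard the exponentially unlikely event $\rho<1/2$. Then
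$$\mathbb E\rho=1-\tfrac12\sigma^2+\tfrac18\sigma^4,\qquad\mathbb E[u_1/\rho]=1-\tfrac12\sigma^2-\tfrac38\sigma^4.$$
Both $\mathbb E[1/\rho]$ and $\mathbb E[u_1/\rho^3]$ equal $1+\frac12\sigma^2+O(\sigma^4)$.

Given $u$, the projection of $m_2$ onto $u^\perp$ is a planar Gaussian whose mean has length $\rho$. Its expected length is $\rho+\frac{\sigma^2}{2\rho}+\frac{\sigma^4}{8\rho^3}$. Its expected direction is the direction of its mean multiplied by $a=1-\frac{\sigma^2}{2\rho^2}-\frac{3\sigma^4}{8\rho^4}$. The third column of $Q$ is the cross product of the first two, so
$$\mathbb EQ_{22}=\mathbb E[a\rho]=1-\sigma^2-\tfrac12\sigma^4,\qquad\mathbb EQ_{33}=\mathbb E[au_1/\rho]=1-\sigma^2-\sigma^4.$$
Hence $\mathbb E\operatorname{tr}Q=3-3\sigma^2-\frac32\sigma^4$. Since $m_3$ is independent of $Q$, summing over columns gives
$$\mathbb E\langle Q,M\rangle=(1+\sigma^2)+(1+\tfrac12\sigma^4)+(1-\sigma^2-\sigma^4)=3-\tfrac12\sigma^4.$$
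Both Gram-Schmidt formulas follow from (9). ∎

## C Complete proofs of Proposition 3 and Corollary 2

**Lemma 2.** *Suppose $\langle M,\cdot\rangle$ has a unique maximizer $\hat R$ on $SO(n)$. Let $\ell$ be a monotone loss and let $\psi:\mathbb R\to[0,\infty]$ be nondecreasing. Then $\hat R$ minimizes*
$$L(Q)=\int\ell(\Theta(Q^TR))\,\psi(\langle M,R\rangle)\,dR.$$

*Proof. Step 1: smoothing.* By monotone convergence we may assume that $\ell$ and $\psi$ are bounded. Put $\nu(\theta)=(2\sin\frac{\theta_k}2)_k$ and
$$g(y)=\sup\{\ell(\theta):\nu(\theta)\le y\}\qquad(y\in\mathbb R^m),$$
with $\sup\emptyset=0$. Then $\ell=g\circ\nu$. Mollifications of $g$ are smooth and coordinatewise nondecreasing, and converge to $g$ boundedly almost everywhere.

By the Weyl integration formula, $\Theta(R)$ has a continuous density that is positive on $\{\pi>\theta_1>\dots>\theta_m>0\}$. We may therefore assume that $g$ is smooth. The numbers $\nu_k(\Theta(R))$ are ordered singular values of $I-R$, so $\phi=\ell\circ\Theta$ is then Lipschitz. Write $c_k=\partial\ell/\partial\theta_k\ge0$.

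*Step 2: a descent direction.* Almost every $R$ has distinct angles in $(0,\pi)$. It then has a unique decomposition
$$R=P_0+\sum_k(\cos\theta_k\,P_k+\sin\theta_k\,J_k).$$
Here $P_k$ projects onto the $k$th invariant plane, $J_k=v_ku_k^T-u_kv_k^T$ for an orthonormal basis $u_k,v_k$ of that plane, and $P_0$ projects onto the fixed space. The simple eigenvalue $e^{i\theta_k}$ has unit eigenvector $(u_k-iv_k)/\sqrt2$. First-order perturbation gives, for antisymmetric $W$,
$$\frac d{dt}\Big|_{t=0}\theta_k(e^{tW}R)=v_k^TWu_k=\tfrac12\langle W,J_k\rangle.$$

Fix $Q$, and put $B=Q^TM$, $W=\frac12(B-B^T)$ and $\beta_k=\langle W,J_k\rangle=\langle B,J_k\rangle$. Invariance of Haar measure gives $L(Qe^{tW})=\int\phi(e^{-tW}R)\,\psi(\langle B,R\rangle)\,dR$. By dominated convergence, its derivative at $0$ is
$$-\tfrac12\sum_k\int c_k\beta_k\,\psi(\langle B,R\rangle)\,dR.$$

The involution $R\mapsto R-2\sin\theta_k\,J_k$ keeps all angles and reverses $J_k$. It preserves Haar measure. Indeed, a Haar rotation has the law of $O\,D(\Theta)\,O^T$, where $D(\Theta)$ is its block diagonal form and $O$ is an independent Haar element of $O(n)$. The involution multiplies $O$ on the right by a fixed reflection.

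Averaging the $k$th term with its image under this involution gives
$$\frac d{dt}\Big|_{t=0}L(Qe^{tW})=-\frac14\sum_k\int c_k\beta_k\Big[\psi(\langle B,R\rangle)-\psi(\langle B,R\rangle-2\beta_k\sin\theta_k)\Big]dR\ \le\ 0.\tag{10}$$
The inequality holds because the bracket is zero or has the sign of $\beta_k$.

*Step 3: the global minimum.* For $\epsilon>0$, let $Q$ minimize the continuous function $L-\epsilon\langle M,\cdot\rangle$. By (10), its derivative in the direction $W$ is at most $-\epsilon\|W\|_F^2$. So $W=0$ and $B$ is symmetric, with eigenvalues $b_1,\dots,b_n$.

Suppose that $b_i+b_j<0$ for some $i\ne j$. Let $J$ generate rotation in the plane of the two eigenvectors, and put $Q_t=Qe^{tJ}$. The antisymmetric part of $Q_t^TM$ is $-\frac12(b_i+b_j)\sin t\,J$, a positive multiple of $J$ for $0<t<\pi$. By (10), $L(Q_t)$ is nonincreasing on $[0,\pi]$. But
$$\langle M,Q_t\rangle=\operatorname{tr}B-(1-\cos t)(b_i+b_j)$$
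strictly increases, contradicting the choice of $Q$.

All pair sums $b_i+b_j$ are therefore nonnegative, so $B$ has nonnegative trace on every plane. For every rotation $R$, decomposed into invariant planes,
$$\langle M,Q\rangle-\langle M,QR\rangle=\sum_k(1-\cos\theta_k)\operatorname{tr}(P_kB)\ge0.$$
Hence $Q=\hat R$. Letting $\epsilon\to0$ proves the lemma. ∎

*Proof of Proposition 3, part 1.* Put $M=YX^T$. The rank assumption gives $s_{n-1}+s_n>0$ for almost every $Y$. The likelihood of $R$ is
$$\psi(\langle M,R\rangle)=f\big(\|Y\|_F^2+\|X\|_F^2-2\langle M,R\rangle\big).$$
The function $\psi$ is nondecreasing on the range of $\langle M,\cdot\rangle$, and we extend it by constants. The average risk of $T$ is $\int L_Y(T(Y))\,dY$, with $L_Y$ as in Lemma 2. The lemma shows that $\mathtt{SVDO}^+(M)$ minimizes the integrand for almost every $Y$.

*Part 2.* The matrix $\int\phi(R)R\,dR$ commutes with $O(n)$, so it equals $-\gamma I$ for a scalar $\gamma$. Consequently,
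$$\int\phi(Q^TR)\langle M,R\rangle\,dR=-\gamma\langle M,Q\rangle.\tag{11}$$

We claim that $\gamma>0$. For a smoothed loss, compare (11) with the identity in (10), taking $\psi(u)=u$, $Q=I$ and a nonzero antisymmetric $M$. The $\beta_k$ are independent of the angles and have the same positive second moment. This gives
$$\gamma=C_n\sum_k\int c_k\sin\theta_k\,dR,\qquad C_n>0.$$
Passing to the limit shows $\gamma\ge0$ for the original loss. If $\gamma=0$, the gradients of the smoothed losses tend to zero in $L^1_{\rm loc}$ on the connected open set $\{\pi>\theta_1>\dots>\theta_m>0\}$. Then $\ell$ has zero distributional gradient and is almost everywhere constant, which is excluded.

For almost every $Y$, the range of $R\mapsto\|Y-RX\|_F^2$ is a compact interval in $(0,\infty)$. So for some $\eta>0$, the function $\psi(u)-\eta u$ is still nondecreasing on the range of $\langle M,\cdot\rangle$. Apply Lemma 2 to it, after adding a constant to make it nonnegative, and use (11):
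$$L_Y(Q)-L_Y(\hat R)\ge\eta\gamma\,\langle M,\hat R-Q\rangle>0\qquad(Q\ne\hat R).$$
The optimal estimator is thus unique almost everywhere. A minimax estimator has average risk at most the constant risk of $\hat R$, so it too is optimal. ∎

*Proof of Corollary 2.* Both estimators have constant risk. Taking $\ell$ to be the indicator of a Borel upper set $E$, Proposition 3 gives
$$\mathbb P\big(\Theta(\mathtt{SVDO}^+(Y)^TR_0)\in E\big)\le\mathbb P\big(\Theta(T(Y)^TR_0)\in E\big).$$
By Strassen's theorem [16], two laws on $\mathbb R^m$ that satisfy this inequality for every Borel upper set admit a coordinatewise ordered coupling.

For strictness, it suffices by part 2 to show that the two maps differ on an open set. Both are continuous at $Y=I+e_1e_2^T$. There $\mathtt{GS}^+(Y)=I$, while $\mathtt{SVDO}^+(Y)\ne I$ because $Y$ is not symmetric. ∎
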